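\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\e}{\mathbf e}
\newcommand{\n}{\mathsf n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Error bounds for inference on signal strength]{How accurate is inference for signal strength? Uniform error bounds in signal plus noise models}
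\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bykhovskaya, Gorin, and Sodin found a common limit for the top eigenvalues in spiked Wigner matrices, spiked sample covariance matrices, factor models, and canonical correlation analysis, when one signal is critical and the others are fixed and distinct. We replace their limit theorem by an error bound that holds for every vector of strengths of a given length. Signals may be critical, mesoscopic, tied, or arbitrarily strong. Up to logarithms, the error is $N^{-1/3}$ at the threshold and falls to $N^{-1/2}$ above it, and both exponents are sharp. This yields confidence intervals with uniformly controlled coverage.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}
When a low-rank signal is hidden in a large noisy matrix, its strength is read off from the top eigenvalues. These have Tracy--Widom fluctuations below a threshold and Gaussian fluctuations above it \cite{BBP}. Bykhovskaya, Gorin, and Sodin \cite{BGS} proposed confidence intervals that bridge the two regimes by means of a \emph{transition process} $\cT(\Theta)$.

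Their main result, \cite[Theorem 4.6]{BGS}, is a limit theorem along special sequences of parameters. One strength lies within $O(N^{-1/3})$ of the threshold, and the others are fixed, distinct, and non-critical. An applied researcher cannot verify such a configuration, and would also like to know how large the error is. Both concerns call for a bound that holds on the whole parameter space.

\subsection{Models and results}
We prove such a bound for the four Gaussian models of \cite{BGS}. Eigenvalues and strengths are first written in variance-stabilizing coordinates. Theorem \ref{Thm_main} then couples the top eigenvalues of each model with those of one random operator, with no restriction on the strengths. For bounded strengths (for correlations, bounded away from $1$) the coupling locates the eigenvalues up to $N^{-1}\log^CN$. The error in distribution functions is at most
\[
 \bigl(N^{-1/3}(1+\Theta^+)^{-1/2}+N^{-1/2}\bigr)\log^CN,
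\]
where $\Theta^+$ measures how far the relevant strength lies above the threshold, in units of the critical window. In the setting of \cite[Theorem 4.6]{BGS} we obtain the rate $N^{-1/3}\log^CN$, and we show that its exponent is optimal.

\subsection{Econometrics and statistics contributions}
The resulting intervals have coverage that is controlled uniformly, in the sense familiar from autoregressions \cite{Mik}. With one signal they use the tables of \cite{BGS}. They are valid for mesoscopic and strong signals, two regimes that \cite{BGS} discusses without a general proof. With several signals they remain valid under ties and near-ties.

Finer approximations are known in isolated regimes. For pure noise, a $1/N$ recentering gives the rate $N^{-2/3}$ \cite{J08,JM,Ma}. For a fixed supercritical spike in the covariance model there are Edgeworth corrections \cite{YJ,WHB}. We do not supersede those expansions. We know of no earlier error bound that holds uniformly through the transition.

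\subsection{Mathematical contributions}
The limiting operator is due to Bloemendal and Vir\'ag \cite{BV1,BV2}, who proved convergence to it for Wigner and covariance matrices with several critical spikes; see also \cite{Mo}. The higher-rank limit of Gaussian ensembles was recently described through the Airy--Green function of \cite{BGS} in \cite{BWZ,LS}. Joint laws of Wigner outliers, including mesoscopic and overlapping ones, are found in \cite{KY}. These are limit theorems for separate regimes, and they do not treat factor models or canonical correlations.

We borrow the block reduction and the variational viewpoint from \cite{DE,RRV,BV2}. For canonical correlations we use a block version of the models of \cite{KN,ES}. Quantitative couplings of scalar tridiagonal ensembles with their limits appear in \cite{LP,Zh,Kw}.

Two further steps give the uniform rate. The first adapts the corrector of homogenization theory \cite{BLP} to discretized matrix white noise, which lowers the error at mesh size $h$ from $h^{1/2}$ to $h$. The second couples each entry of the noise in its own way, tuned to the strengths, so that a single coupling serves all scales.

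\subsection{Outline of the paper}
Section \ref{S_models} lists the models, Section \ref{S_CI} constructs the intervals, Section \ref{S_main} states the theorems, and Section \ref{S_concl} concludes. The proofs occupy the two appendices.

\section{Four signal plus noise models}\label{S_models}

The rank $r$ is fixed, the strengths are $\theta_1\ge\dots\ge\theta_r$, and $\{\mathbf u_i\}$, $\{\mathbf v_i\}$ are orthonormal systems. We write $\mathcal Z$ for a matrix of i.i.d.\ $\mathcal N(0,1)$ entries. The observations $\lambda_1\ge\lambda_2\ge\dots$ are as follows.

\subsection{Spiked Wigner matrix}
They are the eigenvalues of the $N\times N$ matrix $\sum_i\theta_i\mathbf u_i\mathbf u_i^\T+(\mathcal Z+\mathcal Z^\T)/\sqrt{2N}$, where $\theta_r\ge0$.

\subsection{Spiked covariance model}
They are the eigenvalues of $XX^\T/S$, where the $N\times S$ matrix $X$ has i.i.d.\ $\mathcal N\bigl(0,I+\sum_i(\theta_i-1)\mathbf u_i\mathbf u_i^\T\bigr)$ columns and $\theta_r\ge1$.

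\subsection{Factor model}
They are the eigenvalues of $XX^\T/S$, where $X=\sum_i\sqrt{\theta_iS}\,\mathbf u_i\mathbf v_i^\T+\mathcal Z$ is $N\times S$ and $\theta_r\ge0$.

\subsection{Canonical correlation analysis (CCA)}
They are the squared sample canonical correlations of $\mathbf U$ ($N\times S$) and $\mathbf V$ ($M\times S$). The columns are i.i.d.\ samples of a centered Gaussian pair whose squared canonical correlations are $1>\theta_1\ge\dots\ge\theta_r\ge0$ and zeros.

\subsection{Common notation}
Fix $c_*>0$. In the covariance and factor models we assume $c_*S\le N\le S$ and set $\gamma=\sqrt{N/S}$. In CCA we assume $c_*S\le N\le M$ and $N+M\le(1-c_*)S$, and we define acute angles $\alpha,\beta$ and two constants by
\[
 \sin^2\alpha=M/S,\quad \sin^2\beta=N/S,\quad t=\tan\alpha\tan\beta<1,\quad \gamma=\tan\beta/\tan\alpha .
\]
Outside CCA, $t=0$. The table defines the normalized strength $\zeta\in[0,1/t)$ and four more quantities.
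\[
\begin{array}{c|c|c|c|c}
 &\text{Wigner}&\text{Covariance}&\text{Factor}&\text{CCA}\\\hline
\zeta&\theta&(\theta-1)/\gamma&\theta/\gamma&\theta/t\\
\lambda_+&2&(1+\gamma)^2&(1+\gamma)^2&\sin^2(\alpha+\beta)\\
b&1&\gamma&\gamma&\frac14\sin2\alpha\sin2\beta\\
\varpi(\zeta)&1&1+\gamma\zeta&\sqrt{1+\gamma^2+2\gamma\zeta}&\cos\beta\,(1-t\zeta)\sqrt{1+\gamma^2+2\gamma\zeta}\\
\nu(m)&m&\gamma+m&\gamma+m&\cos\beta\,(1-tm)(\gamma+m)
\end{array}
\]
Note that $\nu(1)=\varpi(1)$. We put
\[
 h=\bigl(\nu(1)^2/N\bigr)^{1/3},\qquad z=z(\lambda)=2+(\lambda-\lambda_+)/b .
\]
In this notation the threshold $\theta^c$ is $\zeta=1$, and the constants of \cite{BGS} are
\[
 \lambda(\theta)=\lambda_++b(\zeta+\zeta^{-1}-2),\quad V(\theta)=2b^2(1-\zeta^{-2})\varpi(\zeta)^2,\quad \kappa_1=b\,\nu(1)^{4/3},\quad\kappa_2=\frac{\mathrm d\zeta/\mathrm d\theta}{\nu(1)^{2/3}} .
\]

\section{Construction of confidence intervals}\label{S_CI}

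\subsection{Transition process}
A fixed supercritical signal gives an eigenvalue close to $\mathcal N(\lambda(\theta),V(\theta)/N)$, while $\cT(\Theta)$ is close to $\mathcal N(\Theta^2,4\Theta)$ for large $\Theta$. We match the two families through their variance-stabilizing maps. Define
\begin{equation}\label{eq_Psi}
 u(\zeta)=\sqrt{\frac N2}\int_1^\zeta\frac{\sqrt{1-y^{-2}}}{\varpi(y)}\dd y,\qquad
 \Psi(\zeta)=\begin{cases}(\zeta-1)/h,&\zeta\le1,\\ \bigl(\tfrac32u(\zeta)\bigr)^{2/3},&\zeta>1,\end{cases}
\end{equation}
\[
 \Lambda(\lambda)=\begin{cases}(z-2)/h^2,&z\le2,\\ \Psi(y)^2,&z=y+1/y,\quad 1<y<1/t.\end{cases}
\]
The function $\Lambda$ is increasing and its range is $\mathbb R$. Let $\Theta_i=\Psi(\zeta_i)$ and $\bT=\diag(\Theta_1,\dots,\Theta_r)$. Put $\Theta_i^+=\max(\Theta_i,0)$, with $\Theta_i^+=0$ for $i>r$, and
\[
 \eps_i=N^{-1/3}(1+\Theta_i^+)^{-1/2}+N^{-1/2}.
\]
We approximate $\Lambda(\lambda_i)$ by the variable $\cT_i(\bT)$ of Definition \ref{Def_T}. It does not depend on the model and is nondecreasing in each $\Theta_j$. For $r=1$, $\cT_1(\Theta)$ has the law of the process $\cT(\Theta)$ tabulated in \cite{BGS}.

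\subsection{The algorithm}
\begin{procedure}\label{Proc}
Fix $i\le r$ and a level $1-\tau$. Among all $\Theta_1\ge\dots\ge\Theta_r$ with $\Theta_i=\Theta$, let $t_-(\Theta)$ be the infimum of the $\tau/2$ quantiles of $\cT_i(\bT)$, and let $t_+(\Theta)$ be the supremum of its $1-\tau/2$ quantiles. Report the set of $\theta$ for which
\[
 t_-(\Psi(\zeta))<\Lambda(\lambda_i)\le t_+(\Psi(\zeta)).
\]
\end{procedure}
By monotonicity the extreme configurations are $(\Theta,\dots,\Theta,-\infty,\dots,-\infty)$ and $(+\infty,\dots,+\infty,\Theta,\dots,\Theta)$, and the reported set is an interval.

\begin{corollary}\label{Cor_CI}
There is $C=C(r,c_*)$ such that, for $N\ge C$ and all strengths, the interval covers $\theta_i$ with probability at least $1-\tau-\eps_i\log^CN$. For $r=1$ the probability is also at most $1-\tau+\eps_1\log^CN$.
\end{corollary}

\section{Asymptotics through the matrix Airy operator}\label{S_main}

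\subsection{Definition of $\cT_i(\bT)$}
A symmetric $r\times r$ matrix is \emph{standard} if its entries on and above the diagonal are independent centered Gaussians, of variance $1$ on the diagonal and $1/2$ off it. Let $B(x)$ be the symmetric matrix Brownian motion for which $B(1)$ is standard.

\begin{definition}[\cite{BV2}]\label{Def_T}
The numbers $-\cT_1(\bT)\le-\cT_2(\bT)\le\dots$ are the min-max values in $L^2(\mathbb R_+,\mathbb R^r)$ of the form
\begin{equation}\label{eq_form}
 \int_0^\infty\bigl(|f'|^2+rx|f|^2\bigr)\dd x-2\int_0^\infty f^\T\dd B\,f-f(0)^\T\bT f(0).
\end{equation}
Here $f$ is a compactly supported $H^1$ function, and the middle integral is defined by integration by parts.
\end{definition}

\subsection{Universal error bounds for spiked models}

\begin{theorem}\label{Thm_main}
Fix $r,p\ge1$ and $c_*,D>0$. There is a constant $C$ such that the following holds for each of the four models, all $N\ge C$, and all admissible $\theta_1\ge\dots\ge\theta_r$. The model can be coupled with $B$ so that, with probability at least $1-N^{-D}$,
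\begin{equation}\label{eq_coupling}
 \bigl|\Lambda(\lambda_i)-\cT_i(\bT)\bigr|\le \eps_i\,(1+\Theta_i^+)^{1/2}\log^CN,\qquad 1\le i\le p.
\end{equation}
Moreover, for every nonempty $\mathcal I\subset\{1,\dots,p\}$,
\begin{equation}\label{eq_Kolm}
 \sup_{w}\Bigl|\Prob\bigl(\Lambda(\lambda_i)\le w_i,\ i\in\mathcal I\bigr)-\Prob\bigl(\cT_i(\bT)\le w_i,\ i\in\mathcal I\bigr)\Bigr|\le\max_{i\in\mathcal I}\eps_i\,\log^CN .
\end{equation}
\end{theorem}

The factor $(1+\Theta_i^+)^{1/2}$ is the scale of the fluctuations of $\cT_i$, so $\eps_i$ is a relative error.

Now take the setting of \cite[Theorem 4.6]{BGS}. The dimension ratios are constant up to $O(1/N)$, the strengths $\theta_1>\dots>\theta_{q-1}>\theta^c$ and $\theta_{q+1},\dots,\theta_r<\theta^c$ are fixed, and $\theta_q=\theta^c+N^{-1/3}\tilde\theta$. That theorem states that
\begin{equation}\label{eq_BGS}
 \sqrt N(\lambda_i-\lambda(\theta_i))\quad(i<q),\qquad N^{2/3}(\lambda_q-\lambda_+)
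\end{equation}
converge jointly to independent $\mathcal N(0,V(\theta_i))$ variables and $\kappa_1\cT(\kappa_2\tilde\theta)$.

\begin{corollary}\label{Cor_BGS}
In this setting the model can be coupled with independent variables $\xi_1,\dots,\xi_{q-1}\sim\mathcal N(0,1)$ and $\cT^*\stackrel d=\cT(\kappa_2\tilde\theta)$ so that, for large $N$ and with probability at least $1-N^{-D}$,
\[
 \lambda_i=\lambda(\theta_i)+\sqrt{\tfrac{V(\theta_i)}N}\,\xi_i+O\Bigl(\tfrac{\log^CN}N\Bigr)\quad(i<q),\qquad \lambda_q=\lambda_++\frac{\kappa_1\cT^*}{N^{2/3}}+O\Bigl(\tfrac{\log^CN}N\Bigr).
\]
The joint distribution function of \eqref{eq_BGS} converges uniformly at the rate $N^{-1/3}\log^CN$.
\end{corollary}

We use \cite[Theorem 4.6]{BGS} only to identify the law of $\cT^*$.

\begin{proposition}\label{Prop_sharp}
There is $c>0$ such that for large $N$:
\begin{enumerate}
\item In the Wigner model, the laws of $\lambda_1$ for the strengths $(1)$ and $(1,\frac12)$ are at Kolmogorov distance at least $cN^{-1/3}$.
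\item For $r=p=1$, the left side of \eqref{eq_Kolm} is at least $cN^{-1/3}$ in the Wigner model with $\theta_1=0$ and $N$ even. It is at least $cN^{-1/2}$ in the covariance model when $\theta_1$ is large enough, depending on $N$.
\end{enumerate}
\end{proposition}

By part (1), no correction that depends only on the dimensions and the critical strength, such as the term $\kappa_3/N$ of \cite{BGS}, can improve the exponent in Corollary \ref{Cor_BGS} throughout its setting.

The proof of Theorem \ref{Thm_main} counts the eigenvalues above a level as the negative directions of a quadratic form. Appendix A studies \eqref{eq_form} and its discretizations. Appendix B shows that each model is such a discretization, with the signal confined to the boundary term.

\section{Conclusion}\label{S_concl}

In the coordinates \eqref{eq_Psi}, one operator describes the top of the spectrum in all four models and at all strengths, with an error whose extreme exponents are optimal. The proof needs Gaussian noise of known variance and a fixed rank. We have not determined the best power of the logarithm.

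\section{Appendix A: The limiting operator and its discretization}

Put $\ell=\log N$. Constants $c,C$ may change between lines and never depend on the strengths, except in the proof of Corollary \ref{Cor_BGS}. An event is \emph{overwhelming} if, for each $D$, its probability exceeds $1-N^{-D}$ for large $N$, uniformly in the parameters. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le\ell^CY$ on an overwhelming event. A polynomial of degree at most two in Gaussian variables is $\prec$ its $L^2$ norm, by hypercontractivity. For a quadratic form or a symmetric matrix, $\ind$ is the largest dimension of a subspace on which it is negative.

Let $n=2\lceil\sqrt N\ell^2\rceil$, $x_k=kh$, and $L=nh$, so that $hL\prec h^{1/2}$. Let $\mathbb H$ consist of the $f\in H^1([0,L],\mathbb R^r)$ with $f(L)=0$, and let $\mathbb H_0$ be the subspace where also $f(0)=0$. The $L^2$ norm is $\|\cdot\|$. For $s\ge1$ put
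\[
 \|f\|_s^2=\int|f'|^2+(s^2+x)|f|^2,\qquad \eta=s^{-3/2}+h^{1/2}s^{-1},\qquad \eps=hs^{-1/2}+h^{3/2}.
\]
If $s\le C/h$, then $\eta\asymp s^{-3/2}$, $\eps\asymp hs\,\eta$, and $\eps\eta\asymp h/s^2$.

\subsection{Quadratic forms}
For a bounded symmetric matrix function $Y$ let $\cV_Y(f,g)=-\int(f'^\T Yg+f^\T Yg')$, which is the meaning of $\int f^\T\dd Y g$. With $Y=-2B$ define
\[
 Q_w(f)=\int\bigl(|f'|^2+(w+rx)|f|^2\bigr)+\cV_Y(f,f),\qquad \n(w)=\ind\bigl(Q_w(f)-f(0)^\T\bT f(0)\bigr)\ \text{ on }\mathbb H.
\]
Then $\n(w)=\#\{i:\cT_i^L>w\}$, where $\cT_i^L$ is defined by restricting \eqref{eq_form} to $\mathbb H$. In this appendix $\Theta_1\ge\dots\ge\Theta_r$ are arbitrary real numbers.

Cut $[0,L]$ into equal \emph{$s$-intervals} of length between $1/(2s)$ and $1/s$. Let $\bar Y$ be the piecewise linear function that vanishes at $0$ and equals $Y$ at the other endpoints. Suppose that $Y$, extended by zero to $x<0$, oscillates by at most $A$ on intervals of length $1/s$. Then
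\begin{equation}\label{eq_osc}
 \cV_Y(f,g)=\cV_{Y-\bar Y}(f,g)+\int f^\T\bar Y'g,\qquad|\cV_Y(f,g)|\le CA\int\bigl(s|f||g|+|f'||g|+|f||g'|\bigr).
\end{equation}
For $Y=-2B$ we may take $A=\ell\max(1/s,h)^{1/2}$, for all $s\ge1$ on one overwhelming event. Hence
\begin{equation}\label{eq_bounds}
 |\cV_Y(f,g)|\le C\ell\eta\|f\|_s\|g\|_s,\qquad \|f\|_1^2\le2Q_w(f)+C(\ell^2+|w|)\|f\|^2 .
\end{equation}

\begin{lemma}\label{L_trunc}
On an overwhelming event, $-\ell^2\le\cT_i^L\le\cT_i\le\cT_i^L+h$ for all $\bT$ and $i\le p$.
\end{lemma}
\begin{proof}
The first bound follows by testing on $p$ fixed functions supported in $(0,1)$. The second is the min-max principle. For the third take $\chi_1^2+\chi_2^2=1$ with $\chi_1=1$ on $[0,L/2]$, $\chi_1=0$ beyond $L$, and $|\chi_j'|\le C/L$. The form \eqref{eq_form} at $f$ equals the sum of its values at $\chi_1f$ and $\chi_2f$, minus $\int(\chi_1'^2+\chi_2'^2)|f|^2\le h\|f\|^2$. This is the IMS localization formula.

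On an overwhelming event $B$ oscillates by at most $\ell+j^{1/4}$ on every $[j,j+1]$. Applying \eqref{eq_osc} interval by interval, we find that the form at $\chi_2f$ is at least $(L/4-C\ell^2)\|\chi_2f\|^2$. This part contributes no negative directions at levels $w\ge-\ell^2$, which gives the third bound.
\end{proof}

\subsection{Eigenvalues near the edge}
\begin{lemma}\label{L_edge}
Fix $C_0$ and put $\kappa=\ell^{C_0}h$. On an overwhelming event the following holds for all $|w|\le\ell^{C_0}$ and all diagonal $\bT,\bT'$ with $|\arctan\Theta_i-\arctan\Theta_i'|\le\kappa$. If a form $Q'$ on $\mathbb H$ satisfies
\[
 \bigl|Q'(f)-Q_w(f)+f(0)^\T\bT'f(0)\bigr|\le\kappa\Bigl(\|f\|_1^2+\sum_i(1+|\Theta_i'|)f_i(0)^2\Bigr),
\]
then $\n(w+\ell^Ch)\le\ind Q'\le\n(w-\ell^Ch)$.
\end{lemma}
\begin{proof}
We first show that, for any diagonal $\bT$, an eigenfunction with $\|f\|=1$ and eigenvalue $|w|\le2\ell^{C_0}$ satisfies
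\begin{equation}\label{eq_trace}
 |f(0)|+|\bT f(0)|+\|f\|_1\le\ell^C .
\end{equation}
With $g=f'-Yf$, the eigenvalue equation reads
\[
 f'=Yf+g,\qquad g'=(w+rx)f-Yf',\qquad g(0)=-\bT f(0).
\]
On $[0,1]$ this is a linear system for $(f,g)$ with coefficients bounded by $A=\ell^C$. Let $\mu=|f(0)|+|g(0)|$. For $x\le x_*\le1/A$, Gronwall's inequality gives $|g(x)-g(0)|\le CAx\mu$. Integrating the first equation, we get
\[
 cx_*^{3/2}\mu\le\|f(0)+xg(0)\|_{L^2(0,x_*)}\le2+CAx_*^{5/2}\mu .
\]
Taking for $x_*$ a small multiple of $1/A$ bounds $\mu$. Since $Q_w(f)=f(0)^\T\bT f(0)$, \eqref{eq_bounds} then bounds $\|f\|_1$.

By \eqref{eq_bounds}, $Q'$ lies between positive multiples of two forms $Q_{w''}(f)-f(0)^\T\bT''f(0)$, where $|w''-w|\le\ell^Ch$ and $\bT''$ is diagonal with $|\arctan\Theta_i''-\arctan\Theta_i|\le C\kappa$. Move $\bT''$ to $\bT$ linearly in the arctangents. The ordered eigenvalues are piecewise analytic along this path. By first-order perturbation theory their derivatives are at most $C\kappa\sum_i(1+\Theta_i^2)f_i(0)^2$ in modulus, where $f$ is a normalized eigenfunction at the current point. By \eqref{eq_trace} this is at most $\ell^Ch$ while the eigenvalue stays in $[-2\ell^{C_0},2\ell^{C_0}]$.
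\end{proof}

\subsection{Eigenvalues away from the edge}
For $s\ge\ell$, \eqref{eq_bounds} gives $Q_{s^2}\asymp\|\cdot\|_s^2$. Define a symmetric matrix $W(s)$ by $v^\T W(s)v=\min\{Q_{s^2}(f):f(0)=v\}$. Then $\n(s^2)=\ind(W(s)-\bT)$.

For any form $Q$ that is coercive on $\mathbb H_0$, completing the square gives
\begin{equation}\label{eq_S}
 \min_{f+\mathbb H_0}Q=Q(f)-\mathcal S(Q,f),\qquad\mathcal S(Q,f)=\sup_{0\ne g\in\mathbb H_0}\frac{Q(f,g)^2}{Q(g)} .
\end{equation}
Let $\phi_s(x)=\sinh(s(L-x))/\sinh(sL)$. In explicit integrals we replace $\phi_s$ by $e^{-sx}$, and we extend geometric sums to infinity. The errors are exponentially small, because $L\ge N^{1/6}$.

\begin{lemma}\label{L_Weyl}
For $s\ge\ell$ put $Z(s)=\int_0^\infty2\sqrt s\,e^{-2sx}\dd B$, and define $R(s)$ by
\[
 \sqrt s\,W(s)=s^{3/2}-Z(s)+R(s).
\]
\begin{enumerate}
\item For unit $v$ we have $v^\T R(s)v=\sqrt s\bigl(\frac r{4s^2}-\mathcal S(Q_{s^2},\phi_sv)\bigr)$ up to an exponentially small error, and $R(s)\prec s^{3/2}\eta^2$.
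\item On an overwhelming event, for all $s\ge\ell$, the minimizer $f$ with $f(0)=v$ satisfies $\|f\|^2\le C|v|^2/s$ and $|f|\ge|v|/2$ on $[0,c/s]$. Also $W(s')-W(s)\ge c(s'-s)$ for $s'\ge s$.
\item $\cT_i^L-(\Theta_i^+)^2\prec(1+\Theta_i^+)^{1/2}$ for $i\le p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The formula in (1) is \eqref{eq_S} with $f=\phi_sv$. Since $\phi_s''=s^2\phi_s$, for $g\in\mathbb H_0$ we have
\begin{equation}\label{eq_funct}
 Q_{s^2}(\phi_sv,g)=\cV_Y(\phi_sv,g)+\int rx\,\phi_sv^\T g\prec\eta\sqrt s\,\|g\|_s .
\end{equation}
Hence $\mathcal S\prec\eta^2s$, which proves (1).

The minimizer has $\|f\|_s^2\le Cs|v|^2$. This and $|f(x)-v|\le\sqrt x\|f'\|$ give the first two claims of (2). Inserting the minimizer for $s'$ into $Q_{s^2}$ gives the third.

By (1), $W(s)$ is within $\ell^Cs^{-1/2}$ of $sI$ for some $C\ge1$. For (3), use this at $s=\Theta_i\pm2\ell^C\Theta_i^{-1/2}$ if $\Theta_i^+\ge\ell^{C+1}$. Otherwise use it at $s=2\ell^{C+1}$, together with Lemma \ref{L_trunc}.
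\end{proof}

\begin{lemma}\label{L_anti}
Fix $C_0$ and $D$. Let $w\ge-\ell^{C_0}$, $s=\sqrt{1+\max(w,0)}$, and $0<\delta\le\sqrt s$. Then $\Prob(w<\cT_i^L\le w+\delta)\le\ell^C\delta/\sqrt s+N^{-D}$ for large $N$.
\end{lemma}
\begin{proof}
Add $\tau\int_0^X|f|^2$ to the form, where $X=\ell^{C_1}/s$ and $0\le\tau\le C_2\delta$. A potential of this size does not affect the proofs of \eqref{eq_trace} and Lemma \ref{L_Weyl}(2). For large $C_1$, every eigenfunction with eigenvalue in $[w,w+\delta]$ therefore has a fraction $c$ of its mass in $[0,X]$, with $c$ independent of $C_2$. For $w\le\ell^3$ this follows from $\int x|f|^2\le\ell^C$. For $w>\ell^3$ it holds because the eigenfunction is the minimizer for its own boundary value.

So $\cT_i^L$ decreases in $\tau$, with speed at least $c$ while it lies in $[w,w+\delta]$. Take $C_2=1/c$. On an overwhelming event, $\cT_i^L\le w+\delta$ at $\tau=0$ then implies $\cT_i^L\le w$ at $\tau=C_2\delta$. The added term is a drift in $B$. By the Cameron--Martin formula it changes the law of $B$ by at most $C\delta\sqrt X$ in total variation.
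\end{proof}

\subsection{A corrector for discretized noise}
Let $Y=-2B$. We call $F=F_1+F_2I$ a \emph{discretization error} if
\begin{itemize}
\item $Y+F_1$ is constant on each $[x_k,x_{k+1})$, and $F_1(x)=\int\mathfrak k(x,x')\dd Y(x')$ for a deterministic scalar kernel with $|\mathfrak k(x,x')|\le C\mathbf 1_{|x-x'|\le Ch}$;
\item $F_2(x)=\frac r2(x_kx_{k+1}-x^2)$ on $[x_k,x_{k+1})$.
\end{itemize}
Adding $\cV_F$ to $Q_w$ moves the noise to the lattice and replaces $\int rx|f|^2$ by $\sum_krx_kh|f(x_k)|^2$.

\begin{lemma}\label{L_corr}
Let $1\le s\le C/h$ and $|w|\prec s^2$. There is a random Lipschitz matrix function $K$, with $K(0)=0$ and $\sup|K|\prec\eps$, such that uniformly in $f\in\mathbb H$
\begin{gather}
 \|Kf\|_s^2+|\cV_{Y+F}(f,Kf)|\prec\eps\eta\|f\|_s^2,\label{eq_K1}\\
 (Q_w+\cV_F)(f+Kf)-Q_w(f)\prec\eps\|f\|_s^2.\label{eq_K2}
\end{gather}
\end{lemma}
\begin{proof}
On every $s$-interval, with left endpoint $a$, we claim that uniformly in $x$
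\begin{equation}\label{eq_F}
 F(x)\prec h^{1/2},\qquad\int_a^xF\prec\eps,\qquad\int_a^x(Y-\bar Y)F\prec h/s .
\end{equation}
Consider $F_1$. The first bound holds at lattice points, and then everywhere by the oscillation bound for $Y$. The second quantity is a Wiener integral whose kernel is $O(h)$ on a set of length $O(1/s)$. The third has mean $O(h/s)$, and the rest of it is a double Wiener integral whose kernel is $O(h)$ on a square of side $O(1/s)$.

Next, $|F_2|\le rhL\prec h^{1/2}$, and $F_2$ has average $-rh^2/6$ on each lattice cell. Hence $\int_a^xF_2\prec h^{3/2}$. The third quantity for $F_2$ is then a Wiener integral with kernel $O_\prec(h^{3/2})$ on a set of length $1/s$, and $h^{3/2}s^{-1/2}\le Ch/s$. A union bound over a grid of mesh $1/N$ completes the proof of \eqref{eq_F}.

Let $\bar F$ be the average of $F$ on each $s$-interval, and set $K(x)=\int_0^x(F-\bar F)$. Then $K$ vanishes at all endpoints, $\bar F\prec s\eps$, $K\prec\eps$, and $K'\prec h^{1/2}$. This gives $\|Kf\|_s^2\prec hs^{-2}\|f\|_s^2$. Since $\cV_F(f,g)\prec h^{1/2}s^{-1}\|f\|_s\|g\|_s$, the term $\cV_F(f,Kf)$ obeys the same bound. By \eqref{eq_osc},
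\[
 \cV_Y(f,Kf)=\int f^\T\bar Y'Kf-\int f'^\T(Y-\bar Y)Kf-\int f^\T(Y-\bar Y)(Kf'-\bar Ff)-\int f^\T(Y-\bar Y)Ff .
\]
The first three integrals are $O_\prec(\eps\eta)\|f\|_s^2$, because $Y-\bar Y\prec s^{-1/2}$ and $\bar Y'\prec s^{1/2}$. In the last one we integrate by parts on each $s$-interval and use \eqref{eq_F}. The result is $O_\prec(h/s)\int(s|f|^2+|f||f'|)$. This proves \eqref{eq_K1}.

Expanding the left side of \eqref{eq_K2} and using \eqref{eq_K1}, we are left with
\[
 \cV_F(f,f)+2\int f'^\T(F-\bar F)f+O_\prec(\eps)\|f\|_s^2 .
\]
The two terms with $F$ cancel, and $\int f'^\T\bar Ff\prec\eps\|f\|_s^2$.
\end{proof}

\section{Appendix B: Applications to the four models}

\subsection{A common normal form}
Let $\n_N(\lambda)=\#\{i:\lambda_i>\lambda\}$ and $\pi_i=1/(1-t\zeta_i)$. For $i\le j$ let $\sigma_{ij}=\sigma_{ji}$ equal, in the four models respectively,
\begin{equation}\label{eq_sigma}
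 1,\qquad\sqrt{\theta_i\theta_j},\qquad\sqrt{1+\theta_i+\theta_j},\qquad\frac{(1-\lambda)\sin\beta}b\sqrt{\pi_j(\pi_i+\pi_j-2+\pi_j\tan^2\alpha)} .
\end{equation}
The last square root is of order $\sqrt{\pi_i\pi_j}$. For $\mathfrak p(m)=p_0+p_1m+p_2m^2$ and a sequence $f_0,\dots,f_n\in\mathbb R^r$ with $f_n=0$, write
\[
 \mathfrak p[G]_k=p_0f_{k-1}^\T Gf_{k-1}+p_1f_{k-1}^\T Gf_k+p_2f_k^\T Gf_k.
\]
We use $\nu$ and $\tilde\nu(m)=m\nu(m)+t\cos\beta\,m(m^2-zm+1)$, where the last term is absent outside CCA. Both have degree at most two.

\begin{proposition}\label{P_normal}
Each model can be coupled with independent standard matrices $G_0,G_1,\dots$ so that the following holds. If $z\ge2-N^{-1/2}$ (and $\lambda<1$ in CCA), then on an overwhelming event $\n_N(\lambda)$ lies between the indices of two forms of the type
\begin{equation}\label{eq_normal}
 \mathcal F+\mathcal X+\mathcal D+\mathcal R-f_0^\T\Gamma f_0 .
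\end{equation}
Here $\mathcal R\prec N^{-1}\sum|f_k|^2$ and, for constants $\delta_1,\delta_2$ with $\delta_1+\delta_2=\nu(1)$,
\begin{gather*}
 \mathcal F=\sum_{k=1}^n\Bigl(\tfrac z2|f_{k-1}|^2+\tfrac z2|f_k|^2-2f_{k-1}^\T f_k\Bigr),\qquad
 \mathcal D=\sum_{k=1}^n\frac{kr}N(\delta_1\nu+\delta_2\tilde\nu)[I]_k,\\
 \mathcal X=-\sqrt{\tfrac2N}\sum_{k=1}^n\bigl(\nu[G_{2k-1}]_k+\tilde\nu[G_{2k}]_k\bigr),\\
 \Gamma_{ij}=\Bigl(\tfrac z2-\pi_i(z-\zeta_i-t)\Bigr)\mathbf 1_{i=j}+\sqrt{\tfrac2N}\,\sigma_{ij}\bigl((G_0)_{ij}+O_\prec(N^{-1/2})\bigr).
\end{gather*}
\end{proposition}

\begin{proof}
By invariance we may place the signal in the first $r$ coordinates. We write $\cW(d)$ for independent $r\times r$ Wishart matrices with $d$ degrees of freedom, and $\theta=\diag(\theta_i)$.

\emph{Step 1: block reduction.} We find a symmetric block tridiagonal matrix $J$ with the same nonzero eigenvalues as the model. It has $n$ blocks of size $r$, numbered from $0$, and one final large block. When the final block of $f$ vanishes, the form $\lambda-J$ is a boundary term plus $\sum_{k=1}^n\mathfrak c_k$. The boundary term depends on a matrix $P$, the cell $\mathfrak c_k$ depends on matrices $X_k,X_k'$, and all these matrices are independent.

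In the Wigner model, rotate the last $N-r$ coordinates so that the first block column, below the diagonal, becomes a positive symmetric block followed by zeros. The remaining matrix is an independent GOE, and we repeat. The boundary term is $f_0^\T(\lambda-P)f_0$, and
\[
 P=\theta+\sqrt{\tfrac2N}G_0,\quad \mathfrak c_k=\lambda|f_k|^2-2f_{k-1}^\T X_kf_k-f_k^\T X_k'f_k,\quad X_k^2=\tfrac{\cW(N-kr)}N,\quad X_k'=\sqrt{\tfrac2N}G_{2k}.
\]

In the covariance and factor models take $J=X^\T X/S$, and rotate the columns and rows of $X$ alternately in the same way. The boundary term is again $f_0^\T(\lambda-P)f_0$, where $SP$ is the Gram matrix of the first $r$ rows of $X$, and
\[
 \mathfrak c_k=\lambda|f_k|^2-|X_kf_{k-1}+X_k'f_k|^2,\qquad X_k^2=\cW(N-kr)/S,\qquad X_k'^2=\cW(S-kr)/S .
\]

In CCA let $\mathsf U,\mathsf V\subset\mathbb R^S$ be the row spaces, and let $J$ be the form $|\Pi_{\mathsf U}v|^2$ on $\mathsf V$, where $\Pi$ denotes orthogonal projection. A \emph{frame} is an $S\times r$ matrix with orthonormal columns. A frame $\e$ and a subspace $\mathsf B$ in general position determine a symmetric matrix angle $\vartheta$ and a frame $\e'\perp\e$ through
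\[
 \sin^2\vartheta=\e^\T\Pi_{\mathsf B}\e,\qquad\Pi_{\mathsf B}\e\,(\sin\vartheta)^{-1}=\e\sin\vartheta+\e'\cos\vartheta .
\]
The last matrix is a frame in $\mathsf B$, and its complement $\mathsf B'$ in $\mathsf B$ is orthogonal to $\e$ and $\e'$.

Let $\e_0$ span the first $r$ rows $U_0$ of $\mathbf U$, and put $\mathsf V_0=\mathsf V$, $\mathsf U_1=\mathsf U\ominus\e_0$. Apply the construction alternately:
\[
 (\e_{2k},\mathsf V_k)\mapsto(\alpha_k,\e_{2k+1},\mathsf V_{k+1}),\qquad(\e_{2k-1},\mathsf U_k)\mapsto(\beta_k,\e_{2k},\mathsf U_{k+1}).
\]
Given $U_0$ and $\mathbf V$, the space $\mathsf U_1$ is uniform in $\e_0^\perp$. If $\mathsf B$ is uniform, then given $\vartheta$ the law of $(\e',\mathsf B')$ is invariant under rotations that fix $\e$. So at each later step the subspace in use is in uniformly random relative position, and the angles are independent. For $k\ge1$, the squared sines of $X_k=\beta_k$ and $X_k'=\alpha_k$ have the law of $(\cW+\cW')^{-1/2}\cW(\cW+\cW')^{-1/2}$. Here $\cW$ and $\cW+\cW'$ have $N-kr$ and $S-(2k-1)r$ degrees of freedom for $\beta_k$, and $M-kr$ and $S-2kr$ for $\alpha_k$.

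Parametrize $v=\cos\alpha\sum_k(\e_{2k}\tan\alpha_k+\e_{2k+1})f_k$, which only rescales the orthonormal coordinates within each block. Since $(\lambda-J)(v)=|v-\Pi_{\mathsf U}v|^2-(1-\lambda)|v|^2$, the boundary term is $-(1-\lambda)f_0^\T Pf_0$ with $P=\cos^2\alpha\,(\cos\alpha_0)^{-2}$, and
\[
 \mathfrak c_k=\cos^2\alpha\Bigl(|\cos\beta_k\,f_{k-1}-\sin\beta_k\tan\alpha_k\,f_k|^2-(1-\lambda)|(\cos\alpha_k)^{-1}f_k|^2\Bigr).
\]

\emph{Step 2: truncation.} Dropping the final block can only lower the index. For the opposite bound we use a known fact: in a model without signal, $\lambda_1\le\lambda_++C\ell N^{-1/2}$ on an overwhelming event. See \cite{DS} for Wigner and Wishart matrices and the rigidity theorem of \cite{Yang} for CCA.

Let $j=nr/2$. On the blocks numbered $n/2$ and higher, $J$ is dominated by a model without signal. Its dimensions are $N-j$, or $(N-j,S-j)$, or $(N-j,M-j,S-2j)$. In CCA this is the model of the pair $\mathsf V_{n/2}$ and $\e_n\oplus\mathsf U_{n/2+1}$. The corresponding edges are
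\[
 2\sqrt{1-\tfrac jN},\qquad\frac{(\sqrt{N-j}+\sqrt{S-j})^2}S,
\]
\[
 1-\frac{(S-M-N)^2}{\bigl(\sqrt{(S-M-j)(S-N-j)}+\sqrt{(M-j)(N-j)}\bigr)^2},
\]
and each is at most $\lambda_+-c\ell^2N^{-1/2}$. Hence $\lambda-J\ge N^{-1/2}$ on these blocks. Now localize as in Lemma \ref{L_trunc}, with $\chi_1(k)=1$ for $k\le n/2$ and $\chi_1(n)=0$. The off-diagonal blocks in this range are bounded, so the error is at most $Cn^{-2}\sum_{k\ge n/2}|f_k|^2$. On $\chi_2f$ it is absorbed by positivity, and on $\chi_1f$ it becomes part of $\mathcal R$.

\emph{Step 3: expansion of the cells.} Bartlett's decomposition and the quantile coupling of $\chi$ variables give $\cW(d)=dI+\sqrt{2d}\,G+O_\prec(1)$ for $d\asymp N$, with $G$ standard. Since $n/N\prec N^{-1/2}$, Taylor's formula gives
\[
 X_k=X_*+\mu_1\Bigl(\frac{G_{2k-1}}{\sqrt{2N}}-\frac{\delta_1kr}{2N}\Bigr)+O_\prec\Bigl(\frac1N\Bigr),\quad X_k'=X_*'+\mu_2\Bigl(\frac{G_{2k}}{\sqrt{2N}}-\frac{\delta_2kr}{2N}\Bigr)+O_\prec\Bigl(\frac1N\Bigr),
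\]
with the following scalars.
\[
\begin{array}{c|c|c|c|c}
&X_*,\ X_*'&\mu_1,\ \mu_2&\delta_1,\ \delta_2&A\\\hline
\text{Wigner}&1,\ 0&1,\ 2&1,\ 0&0\\
\text{Covariance, factor}&\gamma,\ 1&\gamma,\ \gamma&1,\ \gamma&-\gamma\\
\text{CCA}&\beta,\ \alpha&\sin\beta,\ \sin\beta&2\sin\beta\cot2\beta,\ 2\sin\beta\cot2\alpha&1/t
\end{array}
\]
In every row $\delta_1+\delta_2=\nu(1)$. At $(X_*,X_*')$ we have
\[
 \mathfrak c_k/b=A|f_{k-1}|^2-2f_{k-1}^\T f_k+(z-A)|f_k|^2,
\]
and these cells sum to $\mathcal F+(A-\frac z2)|f_0|^2$. The derivatives of $\mathfrak c_k/b$ in the directions $(\mu_1G,0)$ and $(0,\mu_2G)$ are $-2\nu[G]_k$ and $-2\tilde\nu[G]_k$. In CCA these computations use $(1-\lambda)/b=t+t^{-1}-z$. The second derivatives are bounded uniformly in $\lambda$. After division by $b$ we obtain $\mathcal X+\mathcal D+\mathcal R$.

\emph{Step 4: the boundary.} We have $\Gamma=\frac z2-A-(\lambda-P)/b$ in the first three models and $\Gamma=\frac z2-A+(1-\lambda)P/b$ in CCA. Let $\Xi$ be an $r\times r$ matrix of i.i.d.\ $\mathcal N(0,1)$ entries. In the covariance and factor models, respectively,
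\[
 P=\frac{\theta^{1/2}\cW(S)\theta^{1/2}}S,\qquad P=\theta+\frac{\theta^{1/2}\Xi^\T+\Xi\theta^{1/2}}{\sqrt S}+\frac{\Xi\Xi^\T+\cW(S-r)}S .
\]
Expanding the Wishart matrices and adding variances gives the stated $\Gamma$.

In CCA rescale the rows so that $U_0=\rho V_0+\mathcal Z$, where $\rho=\diag\sqrt{\pi_i-1}$ and $V_0$ consists of the first $r$ rows of $\mathbf V$. Then
\[
 U_0U_0^\T=(\rho\cW_1^{1/2}+\Xi)(\rho\cW_1^{1/2}+\Xi)^\T+\cW_2+\cW_3,\qquad\cW_3=U_0(I-\Pi_{\mathsf V})U_0^\T,
\]
where the independent matrices $\cW_1,\cW_2,\cW_3$ have $S$, $M-r$, $S-M$ degrees of freedom. Write $\cW_3=(S-M)\mathsf C\mathsf C^\T$ with $\mathsf C$ upper triangular. For a suitable choice of the frame $\e_0$ we have $P=\mathsf C^{-1}U_0U_0^\T\mathsf C^{-\T}/S$, because the two sides have the same spectrum. The $\pi_i$ decrease, so this triangular congruence preserves entrywise bounds of order $\sqrt{\pi_i\pi_j}$. Let $G^{(1)},G^{(2)},G^{(3)}$ be the standard matrices coupled with $\cW_1,\cW_2,\cW_3$. For $i\le j$, up to $O_\prec(\sqrt{\pi_i\pi_j/N})$,
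\[
 \sqrt S(P_{ij}-\pi_i\mathbf 1_{i=j})=\sqrt2\rho_i\rho_jG^{(1)}_{ij}+\rho_i\Xi_{ji}+\rho_j\Xi_{ij}+\sqrt2\sin\alpha\,G^{(2)}_{ij}+\sqrt2\Bigl(\cos\alpha-\frac{\pi_j}{\cos\alpha}\Bigr)G^{(3)}_{ij}.
\]
These entries are independent, and adding variances gives the last expression in \eqref{eq_sigma}.
\end{proof}

\subsection{The coupling}
Fix $y_0>1$ with $ty_0\le1-c$. Near $y=1$, $u/\sqrt N$ is $(y-1)^{3/2}$ times a smooth positive function. Hence $h\Psi$ is smooth on $[1,y_0]$, $\Psi$ is $C^1$, and $h\Psi(y)=y-1+O((y-1)^2)$ on $[0,y_0]$. For $y\ge y_0$ we have $u\ge c\sqrt N$ and $u'\asymp\sqrt N/\varpi$. Together with $u'=\sqrt\Psi\,\Psi'$ this gives, for $y>1$,
\begin{equation}\label{eq_reg}
 |\varpi'|\le C,\qquad\varpi\le Cy,\qquad|(\log\Psi')'|\le\frac C\varpi,\qquad\frac{\Psi'}\Psi\le\frac C{\varpi\min(1,y-1)} .
\end{equation}
The first and third bounds also hold for $y<1$.

For $y\ge1$ let $m=1/y$, and let $\sigma_y$ be the value of \eqref{eq_sigma} at $\zeta_i=\zeta_j=y$, $z=y+m$. In the four models it equals $1$, $1+\gamma y$, $\sqrt{1+2\gamma y}$, and $\cos\beta\,(1-tm)\sqrt{1+2\gamma y}$. In each case, for $y>1$,
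\begin{equation}\label{eq_omega}
 \omega^2:=\sigma_y^2+\frac{\nu(m)^2}{1-m^2}=\frac{(1-tm)^2\varpi(y)^2}{(1-ty)^2(1-m^2)},\qquad\text{so}\quad u'(y)=\sqrt{\frac N2}\,\frac{1-tm}{(1-ty)\,\omega}.
\end{equation}
Let $h_0=h\sigma_1^2/(2\nu(1)^2)$. Cut $\mathbb R_+$ into $I_0=[0,h_0)$ and consecutive intervals $I_1,I_2,\dots$ of length $h/2$, and let $\varphi_l=|I_l|^{-1/2}\mathbf 1_{I_l}$. For $y>1$ and $s=\Psi(y)$ define two positive unit vectors in $L^2(\mathbb R_+)$:
\[
 e_y(x)=2\sqrt s\,e^{-2sx},\qquad\hat e_y=\frac1\omega\Bigl(\sigma_y\varphi_0+\nu(m)\sum_{l\ge1}m^{l-1}\varphi_l\Bigr).
\]
They give the first-order fluctuation of an outlier in the operator and in the matrix model, respectively.

\begin{lemma}\label{L_e}
Let $e_y^\pm=e_y\pm\hat e_y$ and $\varrho=\min(\Psi(y),1/h)$, so that $h\varrho\asymp\min(1,y-1)$. Then
\[
 \|(1+\varrho x)e_y^+\|\le C,\qquad\|(1+\varrho x)e_y^-\|\le Ch\varrho,\qquad\|\partial_ye_y^-\|\le C/\varpi(y).
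\]
\end{lemma}
\begin{proof}
For $y\ge y_0$ both vectors decay at a rate of at least $c/h$. Also $\|\partial_ye_y\|\le C\Psi'/\Psi$ and $\|\partial_y\hat e_y\|\le C/y$, so \eqref{eq_reg} suffices. For $y\le y_0$ and $x\in I_l$, $l\ge1$,
\[
 \log\frac{\hat e_y(x)}{e_y(x)}=\log\frac{\nu(m)}{\omega\sqrt{2hs}}+\frac{2x}h(hs-\log y)+\Bigl(\frac{2x}h-l+1\Bigr)\log y .
\]
The first term is smooth on $[1,y_0]$ and vanishes at $1$. The difference $hs-\log y$ vanishes there to second order, and the last bracket is bounded. By the choice of $h_0$, a formula of the same kind holds on $I_0$. So the logarithm is $O((y-1)(1+sx))$, and its $y$-derivative is $O(1+sx)$. The claims follow, since $e_y,\hat e_y\le C\sqrt s\,e^{-csx}$ and $|\partial_y\log e_y|\le C(1+sx)/(y-1)$.
\end{proof}

If $\zeta_j\le1$, let $O_j$ be the identity on $L^2(\mathbb R_+)$. Otherwise let $O_j$ be the plane rotation that takes $\hat e_{\zeta_j}$ to $e_{\zeta_j}$. With $e^\pm=e^\pm_{\zeta_j}$, it is
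\begin{equation}\label{eq_rot}
 O_j=I+\tfrac12\Bigl(e^-\otimes e^+-e^+\otimes e^--e^-\otimes e^--\tfrac{\|e^-\|^2}{\|e^+\|^2}\,e^+\otimes e^+\Bigr).
\end{equation}
Define a second matrix Brownian motion and independent standard matrices by
\[
 \hat B_{ij}(x)=\int(O_j\mathbf 1_{[0,x]})\dd B_{ij}\quad(i\le j),\qquad G_l=\int\varphi_l\dd\hat B .
\]
Attach the model to these $G_l$ by Proposition \ref{P_normal}. This is the coupling of Theorem \ref{Thm_main}. Let $\hat Q_w$ be the form $Q_w$ built from $\hat B$, and let $\Delta_j=|y-\zeta_j|/\varpi(y)$.

\begin{lemma}\label{L_rot}
\begin{enumerate}
\item For $s\ge1$ we have $\hat Q_w(f)=Q_w(f)+f(0)^\T Ef(0)+O_\prec(\eps)\|f\|_s^2$, where $E_{ij}\prec h\min(\Theta_j^+,1/h)^{1/2}$ for $i\le j$.
\item If $y>1$ and $\Delta_j\le c_0$, a small constant, then $\|O_j\hat e_y-e_y\|\le C\Delta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\zeta_j>1$ and $\varrho=\min(\Theta_j,1/h)$. By \eqref{eq_rot} and Lemma \ref{L_e}, $\hat B_{ij}-B_{ij}$ has a derivative $\psi$ with $\|(1+\varrho x)\psi\|\prec h\varrho$. Hence $\int|\psi|\prec h\varrho^{1/2}$ and $\|x\psi\|\prec h$. Let $g$ be the product of the $i$th and $j$th components of $f$. Hardy's inequality gives
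\[
 \Bigl|\int\psi g-g(0)\int\psi\Bigr|\le2\|x\psi\|\,\|g'\|\prec hs^{-1/2}\|f\|_s^2 .
\]

(2) If $\zeta_j\le1$, then $\|e_y^-\|\le C\min(1,y-1)\le C\Delta_j$. Otherwise write $\zeta=\zeta_j$ and
\[
 O_j\hat e_y-e_y=O_j(e_\zeta^--e_y^-)+(O_j-I)(e_y-e_\zeta).
\]
Between $y$ and $\zeta$ the function $\varpi$ changes by a bounded factor, so the first term is $O(\Delta_j)$. The second is at most $C\min(1,\zeta-1)\min\bigl(1,|\log\frac{\Psi(y)}{\Psi(\zeta)}|\bigr)$. If $|y-\zeta|\le(\zeta-1)/2$, this is $O(\Delta_j)$ by \eqref{eq_reg}. If not, then already $\min(1,\zeta-1)\le C\Delta_j$.
\end{proof}

\subsection{Comparison of the counting functions}
Write $z=2\cosh(h\sqrt{w_1})$ and $c_z=h\sqrt{w_1}/\sinh(h\sqrt{w_1})$, where $w_1$ may be negative. For $f\in\mathbb H$ evaluate the discrete forms at $f_k=f(x_k)$, and define
\[
 Q^N(f)=\int\bigl(|f'|^2+w_1|f|^2\bigr)+\frac{c_z}h(\mathcal X+\mathcal D+\mathcal R).
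\]
For the values of $w_1$ used below, the integral is positive on functions that vanish on the lattice. Its minimum for given lattice values is $c_z\mathcal F/h$. Hence $Q^N(f)-\frac{c_z}hf_0^\T\Gamma f_0$ has the same index as \eqref{eq_normal}.

\begin{lemma}\label{L_lift}
Let $1\le s\le C/h$, $|w_1|\prec s^2$, and $-1\le h^2w_1\le C$. There is a discretization error $F$ for $Y=-2\hat B$ such that
\begin{equation}\label{eq_lift}
 Q^N(f)=(\hat Q_{w_1}+\cV_F)(f)+2\sqrt{h_0}\,f_0^\T G_0f_0+O_\prec(\eps)\|f\|_s^2 .
\end{equation}
With $K$ from Lemma \ref{L_corr}, the map $T=I+K$ is a bijection of $\mathbb H$ that preserves $f(0)$, and
\begin{equation}\label{eq_lift2}
 Q^N(Tf)=Q_{w_1}(f)+f_0^\T(E+2\sqrt{h_0}\,G_0)f_0+O_\prec(\eps)\|f\|_s^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use $h\sum|f_k|^2\le Cs^{-2}\|f\|_s^2$ and $\sum|f_k-f_{k-1}|^2\le h\|f'\|^2$. The first bound disposes of $\mathcal R$. The increment of $Y$ over $I_l$, $l\ge1$, is $Y(I_l)=-\sqrt{2h}\,G_l$. Since $Nh^3=\nu(1)^2$,
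\[
 \frac{\mathcal X}h=\sum_k\frac{\nu[Y(I_{2k-1})]_k+\tilde\nu[Y(I_{2k})]_k}{\nu(1)},\qquad\frac{\mathcal D}h=\sum_krx_kh\,\frac{(\delta_1\nu+\delta_2\tilde\nu)[I]_k}{\nu(1)^2}.
\]
For symmetric $G$ we have
\[
 2f_{k-1}^\T Gf_k=f_{k-1}^\T Gf_{k-1}+f_k^\T Gf_k-(f_k-f_{k-1})^\T G(f_k-f_{k-1}).
\]
Dropping the last term throughout costs $O_\prec(h^{3/2})\|f'\|^2$. Replacing $x_k|f_{k-1}|^2$ by $x_{k-1}|f_{k-1}|^2$ costs $O(hs^{-2})\|f\|_s^2$.

Next replace $c_z$ by $1$ and $z$ by $2$. The coefficients change by $O_\prec(h^2s^2)$. By \eqref{eq_osc} for Gaussian random walks, this costs $O_\prec(h^2s^2\eta)\|f\|_s^2$ in $\mathcal X/h$. In $\mathcal D/h$ it costs $O_\prec(h^2L)\|f\|_s^2$. All these errors are $O_\prec(\eps)\|f\|_s^2$.

Now $\tilde\nu(1)=\nu(1)$, and the drift has become $\sum rx_kh|f_k|^2$. Each of the increments $Y(I_{2k-1})$, $Y(I_{2k})$ is split between atoms at $x_{k-1}$ and $x_k$, with bounded weights that sum to one. Adding the atom $Y(I_0)=-2\sqrt{h_0}\,G_0$ at the origin yields $\cV_{Y+F_1}$, with $F_1$ of the required type. This proves \eqref{eq_lift}. Lemmas \ref{L_corr} and \ref{L_rot}(1) then give \eqref{eq_lift2}.
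\end{proof}

\begin{proposition}\label{P_count}
Fix $C_0\ge3$ and let $w=\Lambda(\lambda)\ge-\ell^{C_0}$ be deterministic. On an overwhelming event
\[
 \n(w+\delta)\le\n_N(\lambda)\le\n(w-\delta),\qquad\delta=\ell^C\bigl(h+h^{3/2}|w|^{1/4}\bigr).
\]
\end{proposition}
\begin{proof}
\textbf{Case 1: $|w|\le\ell^{C_0}$.} Here $w_1=w+O_\prec(h)$ and $z-2\prec h^2$. We apply \eqref{eq_lift2} with $s=1$. Put
\[
 \Theta_i'=(1-t)\pi_i(\zeta_i-1)/h,\qquad a_i=h|\Theta_i'|,
\]
so that $h\Theta_i'$ is the deterministic part of $\Gamma_{ii}$ at $z=2$. For $|\zeta_i-1|\le c$ we have $\Theta_i'=\Theta_i+O(h\Theta_i^2)$. Otherwise both numbers have the same sign and modulus at least $c/h$. Their arctangents therefore differ by $O(h)$.

By \eqref{eq_sigma}, $\sigma_{ij}\le C\sqrt{(1+a_i)(1+a_j)}$. At $z=2$ we also have $\sigma_{ij}=\sigma_1+O(a_i+a_j)$ when $a_i,a_j\le1$. Moreover $\pi_i\le C(1+a_i)$, and $h^{-1}\sqrt{2/N}\,\sigma_1=2\sqrt{h_0}$. It follows that
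\[
 \Bigl(\frac{c_z}h\Gamma-2\sqrt{h_0}\,G_0-E-\bT'\Bigr)_{ij}\prec h\sqrt{(1+|\Theta_i'|)(1+|\Theta_j'|)} .
\]
Lemma \ref{L_edge}, applied to $Q^N(Tf)-\frac{c_z}hf_0^\T\Gamma f_0$, finishes this case.

\smallskip
\textbf{Case 2: $w>\ell^{C_0}$.} Write $z=y+m$ with $m=1/y<1$, and let $s=\Psi(y)=\sqrt w$. Let $v^\T W^Nv$ be the minimum of $\mathcal F+\mathcal X+\mathcal D+\mathcal R$ given $f_0=v$.

\emph{Step 1: the remainders agree.} We claim that this form is positive on $\{f_0=0\}$ and that
\begin{equation}\label{eq_WN}
 W^N=\frac z2-m-\sqrt{\frac2N}\Bigl(\nu(m)\sum_{l\ge1}m^{l-1}G_l-\omega\bigl(R(s)+O_\prec(\eps)\bigr)\Bigr).
\end{equation}
Take $|v|=1$. The minimizer of $\mathcal F$ alone is $f_k=m^kv$, up to an exponentially small error. Since $\tilde\nu(m)=m\nu(m)$, the values of $\mathcal F$ and $\mathcal X$ at this sequence give the terms of \eqref{eq_WN} that do not involve $\omega$. At the same sequence
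\[
 \mathcal D=\frac{r\nu(m)(\delta_1+\delta_2m)}{N(1-m^2)^2},\qquad\mathcal R\prec\frac1{N(1-m)} .
\]

Let $y>y_0$. On $\{f_0=0\}$ we have $\mathcal F\ge(z-2)\sum|f_k|^2$, while $\mathcal X+\mathcal D+\mathcal R$ has norm $O_\prec(N^{-1/2})$. By \eqref{eq_S}, all the remaining contributions are $O_\prec(1/N)$. Since $R(s)\prec\eps$ and $\omega\ge c$, \eqref{eq_WN} holds.

Let $y\le y_0$. Then $s_1=\sqrt{w_1}=s(1+O(hs))$ and $\sqrt{2/N}\,\omega=hs^{-1/2}(1+O(hs))$. At $f_k=m^kv$ we have $\mathcal D+\mathcal R=h\bigl(\frac r{4s^2}+O_\prec(\frac hs)\bigr)$. By \eqref{eq_lift2}, $Q^N\circ T\asymp\|\cdot\|_s^2$ on $\mathbb H_0$, which gives positivity. With $\phi=\phi_{s_1}v$, \eqref{eq_S} yields
\[
 \frac{c_z}h\,v^\T W^Nv=Q^N(\phi)+2Q^N(\phi,K\phi)+Q^N(K\phi)-\mathcal S(Q^N\circ T,\phi).
\]
The first term is $c_z/h$ times the value at $f_k=m^kv$ found above. In the second, the free part vanishes, because $\phi''=w_1\phi$ and $K\phi\in\mathbb H_0$. By \eqref{eq_lift} and \eqref{eq_K1}, the second and third terms are then $O_\prec(\eps\eta s)=O_\prec(h/s)$.

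For the fourth term we compare the numerators and denominators in \eqref{eq_S}. On $\mathbb H_0$ the forms $Q^N\circ T$ and $Q_{s^2}$ differ by $O_\prec(hs)\|\cdot\|_s^2$. By \eqref{eq_lift2} and \eqref{eq_funct}, the functionals $(Q^N\circ T)(\phi,\cdot)$ and $Q_{s^2}(\phi_sv,\cdot)$ on $\mathbb H_0$ have norms $O_\prec(\eta\sqrt s)$. They differ by $O_\prec(hs\,\eta\sqrt s)$, since $\|(1+sx)(\phi_{s_1}-\phi_s)\|_s\le Chs^{3/2}$. Hence
\[
 \mathcal S(Q^N\circ T,\phi)=\mathcal S(Q_{s^2},\phi_sv)+O_\prec(h/s).
\]
Lemma \ref{L_Weyl}(1) and $hs\,R(s)\prec\eps$ now give \eqref{eq_WN}.

Divide $W^N-\Gamma$ by $\sqrt{2/N}\,\omega$ and use \eqref{eq_omega}. The index of \eqref{eq_normal} and $\n(w)$ are then the indices of
\[
 H^N=\diag(d_i^N)-Z^N+R+O_\prec(\eps)\qquad\text{and}\qquad H=\diag(d_i)-Z+R,
\]
where $H=\sqrt s\,(W(s)-\bT)$ and
\begin{gather*}
 d_i^N=u'(y)(1-ty)\pi_i(y-\zeta_i),\qquad d_i=u'(y)\frac{\Psi(y)-\Psi(\zeta_i)}{\Psi'(y)},\\
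 Z^N_{ij}=\int\hat e_y\dd\hat B_{ij}+O_\prec\Bigl(\frac{|\sigma_{ij}-\sigma_y|+N^{-1/2}\sigma_{ij}}{\sigma_y}\Bigr),\qquad Z_{ij}=\int e_y\dd B_{ij}.
\end{gather*}

\emph{Step 2: distant signals decouple.} Call $i$ \emph{near} if $\Delta_i\le c_0$, and \emph{far} otherwise. Note that $\eps\,u'(y)\varpi(y)\asymp1$. For near $i$, \eqref{eq_reg} shows that both $d_i$ and $d_i^N$ equal $u'(y)(y-\zeta_i)(1+O(\Delta_i))$. In particular $\eps|d_i|\asymp\Delta_i$. Both numbers are decreasing functions of $\zeta_i$. So for far $i$ they have the same sign and modulus at least $c/\eps$.

Inspection of \eqref{eq_sigma} gives
\[
 \sigma_{ij}\le C\sigma_y\sqrt{(1+\eps|d_i^N|)(1+\eps|d_j^N|)},
\]
and $\sigma_{ij}=\sigma_y(1+O(\Delta_i+\Delta_j))$ for near $i,j$. In CCA one uses $(1-ty)\pi_i=1+t\pi_i(\zeta_i-y)$ here. For far $i$ and any $j$ it follows that
\[
 |(Z^N-R)_{ij}v_iv_j|\le\tfrac1{8r}|d_i^N|v_i^2+O_\prec(\eps)(1+\eps|d_j^N|)v_j^2 .
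\]
Thus $H^N$ lies between two block diagonal matrices. Their far blocks are $\diag(d_i^N\pm\frac12|d_i^N|)$, and their near blocks differ from that of $H^N$ by $O_\prec(\eps)$. The same holds for $H$. The far blocks have equal indices, so it remains to compare the near blocks.

\emph{Step 3: the near blocks.} For $i\le j$ we have $\int\hat e_y\dd\hat B_{ij}=\int O_j\hat e_y\dd B_{ij}$. By Lemma \ref{L_rot}(2), $Z_{ij}^N-Z_{ij}\prec\eps+\Delta_i+\Delta_j$. Multiply the near block of $H^N$ on both sides by $\diag\sqrt{d_i/d_i^N}=\diag(1+O(\Delta_i))$, reading $0/0$ as $1$. The result differs from the near block of $H$ by a matrix with entries $O_\prec(\eps)(1+|d_i|+|d_j|)$.

With $\mathsf D=\diag(d_i)$, such a matrix can be written as $\mathsf D\mathsf A+\mathsf A^\T\mathsf D+O_\prec(\eps)$, where $\mathsf A\prec\eps$. On the near block $\|\mathsf D\|\le C/\eps$ and $H-\mathsf D\prec1$. So the near block of $H^N$ is congruent to $(I+\mathsf A)^\T H(I+\mathsf A)+O_\prec(\eps)$, and therefore to the near block of $H+O_\prec(\eps)$.

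We conclude that $\ind(H+\ell^C\eps)\le\n_N(\lambda)\le\ind(H-\ell^C\eps)$. By Lemma \ref{L_Weyl}(2), these shifts are dominated by a change of $s$ of size $C\ell^C\eps/\sqrt s$. This changes $w=s^2$ by $O(\ell^C\eps\sqrt s)$, as required.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{Thm_main}]
Let $\varsigma_i=(1+\Theta_i^+)^{1/2}$. By Lemma \ref{L_Weyl}(3), $\cT_i^L$ lies within $\ell^{C_1}\varsigma_i$ of $(\Theta_i^+)^2$. Cover the interval of twice this radius by a grid of mesh $\eps_i\varsigma_i$. It has at most $N$ points, so Proposition \ref{P_count} holds at all of them at once, with $\delta\prec\eps_i\varsigma_i$.

At a grid point $w>\cT_i^L+\delta$ we get $\n_N(\Lambda^{-1}(w))<i$, that is, $\Lambda(\lambda_i)\le w$. At a grid point $w<\cT_i^L-\delta$ we get $\Lambda(\lambda_i)>w$. With Lemma \ref{L_trunc} this proves \eqref{eq_coupling}.

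The difference in \eqref{eq_Kolm} is therefore at most $\sum_{i\in\mathcal I}\Prob(|\cT_i^L-w_i|\le\ell^C\eps_i\varsigma_i)+N^{-1}$. A summand is negligible unless $w_i$ lies in the interval above. In that case $\sqrt s$ of Lemma \ref{L_anti} equals $\varsigma_i$ up to powers of $\ell$, and the lemma bounds the summand by $\ell^C\eps_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor_CI}]
Letting $N\to\infty$ in Lemmas \ref{L_trunc} and \ref{L_anti} with $\bT$ fixed shows that $\cT_i(\bT)$ has no atoms. Apply \eqref{eq_Kolm} at the two quantiles of $\cT_i$ for the true $\bT$. These lie between $t_-(\Theta_i)$ and $t_+(\Theta_i)$, and they coincide with them for $r=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor_BGS}]
Here $\Theta_q=\kappa_2\tilde\theta+O(h)$, while $|\Theta_i|\asymp1/h$ for $i\ne q$. For $i<q$ let $\xi_i=Z_{ii}(\Theta_i)$. If $\sqrt s\,|s-\Theta_i|\prec1$, then $Z_{ii}(s)-\xi_i$ and $R(s)$ are $O_\prec(N^{-1/2})$, and $|d_j|\ge c\sqrt N$ for $j\ne i$. The decoupling in the proof of Proposition \ref{P_count} gives
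\[
 \n(s^2)=i-1+\ind\bigl(\sqrt s(s-\Theta_i)-\xi_i+O_\prec(N^{-1/2})\bigr).
\]
Applying this on a grid, we get $\cT_i=\Theta_i^2+2\sqrt{\Theta_i}\,\xi_i+O_\prec(h)$. Since $\Lambda'(\lambda(\theta_i))=2\sqrt{\Theta_iN/V(\theta_i)}$, the expansion of $\lambda_i$ follows from \eqref{eq_coupling} and Taylor's formula.

Let $B^*$ be obtained from $B$ by replacing its Gaussian coordinates $\xi_i$ with independent copies $\xi_i^*$. Then $B^*$ is a matrix Brownian motion independent of $(\xi_i)$, and $(B^*-B)_{ii}'=(\xi_i^*-\xi_i)e_{\zeta_i}$. The proof of Lemma \ref{L_rot}(1) applies to this difference with $\varrho\asymp1/h$. Compute from $B^*$ the variable
\[
 \cT^*=\liminf_{j\to\infty}\cT_q\bigl(\diag(j,\dots,j,\kappa_2\tilde\theta,-j,\dots,-j)\bigr),
\]
with $\kappa_2\tilde\theta$ in position $q$. Lemmas \ref{L_trunc} and \ref{L_edge} give $\cT_q(\bT)=\cT^*+O_\prec(h)$. Near the edge $\Lambda(\lambda)=N^{2/3}(\lambda-\lambda_+)/\kappa_1+O_\prec(h)$, so the expansion of $\lambda_q$ follows.

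The law of $\cT^*$ does not depend on $N$. By \cite[Theorem 4.6]{BGS} it must be that of $\cT(\kappa_2\tilde\theta)$. For $r=q=1$ this also shows $\cT_1(\Theta)\stackrel d=\cT(\Theta)$. The bound on distribution functions follows from Lemma \ref{L_anti}, as in the proof of Theorem \ref{Thm_main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_sharp}]
(1) Let $X$ and $X'$ be the values of $N^{2/3}(\lambda_1-2)$ for the two choices of strengths, with the same noise. Let $\mathbf x$ be the top unit eigenvector for the first choice. Then $X'\ge X+\frac12N^{2/3}\langle\mathbf x,\mathbf u_2\rangle^2$.

The top eigenvalues for the strengths $1$ and $5/4$ tend in probability to $2$ and $2.05$. Using $\mathbf x$ as a test vector for the latter, we get $\langle\mathbf x,\mathbf u_1\rangle^2\le1/2$ with probability tending to one. The direction of the component of $\mathbf x$ orthogonal to $\mathbf u_1$ is uniform, and $X$ is tight. So, with probability at least $c$, both $|X|\le C$ and $X'\ge X+cN^{-1/3}$. Since $X'\ge X$ always, the difference of the distribution functions has integral at least $cN^{-1/3}$ over $[-C,C+1]$.

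(2) By \cite[Definition 4.2]{BGS}, $\cT(\Theta)$ dominates a variable with the Tracy--Widom distribution function $F_{\rm TW}$. For the GOE of even size and fixed $x$, it is shown in \cite{JM} that
\[
 \Prob\bigl(N^{2/3}(\lambda_1-2)\le x\bigr)=F_{\rm TW}\bigl(x+\tfrac12N^{-1/3}\bigr)+O(N^{-2/3}).
\]
Any $x<0$ with $F_{\rm TW}'(x)>0$ gives the first bound.

In the covariance model let $\theta_1\to\infty$ with $N$ fixed. Then $\lambda_1/\lambda(\theta_1)\to\chi^2_S/S$ in law, so $\Prob(\Lambda(\lambda_1)\le\Theta_1^2)\to\Prob(\chi_S^2\le S)$. By the Edgeworth expansion this is $\frac12+\frac1{3\sqrt{\pi S}}+O(1/S)$. On the other hand $\Prob(\cT(\Theta)\le\Theta^2)\to\frac12$, because $(\cT(\Theta)-\Theta^2)/(2\sqrt\Theta)$ is asymptotically standard normal \cite[Proposition 4.3]{BGS}.
\end{proof}

\end{document}
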